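# Privacy Amplification by Losing Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized model of Cyffers and Bellet, a token walks on a graph and is seen only by the users who hold it. We ask whether it matters that the token counts its own steps. When users keep no state between visits and two of them may collude, we show that the counter makes the whole difference between local and central differential privacy. With a counter, network privacy on a bounded-degree graph implies local privacy up to a constant factor, whatever the task and the routing. Summing $n$ bits at a fixed privacy level then has mean squared error $\Omega(n)$. Without a counter, the error drops to $O(1)$ on every 3-connected cubic graph, and SGD attains the rate of a trusted curator. The same rates hold against one curious user on every 2-connected graph of bounded degree, and against any constant number of colluders on thickened rings and sufficiently connected expanders. The protocols use no keys and no correlated noise.

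## 1 INTRODUCTION

Decentralized algorithms let users analyze their joint data by talking only to their neighbors. Cyffers and Bellet (2022) observed that this also limits what each user learns, and formalized the effect as *network differential privacy* (network DP). In their algorithms, a token carrying the current estimate moves from user to user. On the ring and on the complete graph, it reaches or approaches the accuracy of a trusted curator, far beyond what local DP allows.

Collusion separates these two topologies. On the ring, the two neighbors of a user can compare the token before and after her update. The complete graph withstands a constant number of colluders, but needs a channel between every pair of users. Whether a sparse graph can do as well turns out to depend on a detail that looks like bookkeeping. The walk stops after a prescribed number of steps, so someone must count them. For summation on the complete graph, Cyffers and Bellet note that their proof allows this counter to be public. We ask what it costs on other graphs.

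**Related work.** Network DP has been extended to general graphs through pairwise guarantees, for gossip (Cyffers et al., 2022) and for random walks (Cyffers et al., 2024). These guarantees are weakest between nearby users. Bellet et al. (2026) give sharper accounting for linear algorithms. Koskela and Kulkarni (2025) obtain centralized rates for gossip against one observer, under a spectral condition that fails for nearby pairs on the ring. Curator-level accuracy on sparse graphs is known when users share secrets and add canceling noise (Sabater et al., 2022; Allouah et al., 2024). On the negative side, pure pan-privacy against multiple intrusions reduces to local DP (Amin et al., 2020), which Cyffers and Bellet relate to the failure of the ring.

The idea that a walk of unknown length hides its origin comes from anonymous communication (Reiter and Rubin, 1998; Bellet et al., 2020). Related ideas appear in network shuffling (Liew et al., 2022) and in random-walk learning (Egger et al., 2025). The closest work to our constructions is that of Guerraoui et al. (2023). They hide the source of a rumor with unknown starting time on expanders in which curious nodes occupy a small part of each neighborhood. They also show that hiding it from $c$ nodes requires $(c+1)$-connectivity. A token raises a further difficulty, since it is observed both on its way to a user and on its way back.

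**Our contributions.** We first show that *a counter rules out amplification by more than a constant factor on every bounded-degree graph*, as soon as two users collude. This covers arbitrary messages, arbitrarily long walks, and secret, data-dependent routes.

We then give a protocol without a counter that reproduces *privacy amplification by subsampling*, with sampling rate $O(1/n)$, against every coalition of bounded size. It needs a random walk with a property that we call balance. We construct such walks on several classes of graphs, most of which have no expansion. For cubic graphs, the construction uses the edge weights of a maximum-entropy spanning tree.

On any 3-connected cubic graph, with two colluders and a fixed concentrated DP budget, the optimal mean squared error of summation is therefore $\Theta(n)$ with a counter and $\Theta(1)$ without one. To our knowledge, these are the first token protocols that match a trusted curator against colluding neighbors on graphs of bounded degree.

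**Paper outline.** Section 2 describes the model. Sections 3 and 4 treat walks with and without a counter, and Section 5 lists open questions. Complete proofs are in the appendix.

## 2 NETWORK DP AND TOKEN PROTOCOLS

Let $G=(V,E)$ be a simple connected undirected graph on $n$ honest-but-curious users, with maximum degree $\Delta$. User $u$ holds a dataset $D_u$. We write $D\sim_u D'$ if two inputs differ only in the dataset of $u$.

**Token protocols.** A message is a triple $(v,m,v')$, where $vv'\in E$ and the content $m$ lies in a standard Borel space. A fixed user $o$ draws the first message from a law that may depend on $D_o$. A user $u$ who receives a message $s$ sends the next one, drawing its content and its recipient from a kernel $\mathcal K_u(\cdot\mid s,D_u)$. The protocol stops almost surely, at a message marked as final, whose content determines the output.

Users thus keep no state between visits, as in the SGD algorithm of Cyffers and Bellet. Their general model also lets a contribution depend on the number of earlier visits to the user, which we do not allow.

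**Definition 1.** A token protocol is *counting* if the content of its $t$-th message includes $t$.

**Network DP.** The view of a coalition $C\subset V$ is the ordered list of messages with an endpoint in $C$, including the names of their senders and recipients.

**Definition 2.** A protocol is *$(c,\varepsilon,\delta)$-network DP* if, whenever $|C|\le c$, $u\notin C$ and $D\sim_uD'$, the two laws of the view of $C$ are $(\varepsilon,\delta)$-indistinguishable. It is *$(c,\rho)$-network zCDP* if their Rényi divergence of each order $\lambda>1$ is at most $\lambda\rho$.

We use four facts from Bun and Steinke (2016): $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP; zCDP parameters add under adaptive composition; $\rho$-zCDP bounds the Kullback–Leibler (KL) divergence by $\rho$; and it implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. We write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance.

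## 3 WALK WITH A COUNTER

In this section, $c\ge2$ and $M=\lceil\Delta/\lfloor c/2\rfloor\rceil^2$.

### 3.1 Reduction to Local Privacy

In the local model, the adversary sees every message. For a counting protocol, this adversary learns at most a constant factor more than the best coalition of neighbors.

**Theorem 1.** *Consider a counting protocol and inputs $D\sim_uD'$. Let $P,P'$ be the laws of the full transcript and $P_C,P'_C$ those of the view of $C$. Then*

$$
\mathrm{KL}(P\|P')\le M\max_C \mathrm{KL}(P_C\|P'_C),\qquad H^2(P,P')\le 20M\max_C H^2(P_C,P'_C),
$$

*where $C$ ranges over sets of at most $c$ neighbors of $u$.*

*Sketch of proof.* Each use of $D_u$ occurs during a passage $v\to u\to v'$. The pair $\{v,v'\}$ recognizes such a passage from its consecutive counter values, and sees both its input and its output. Every term in the chain rule for the transcript therefore appears in the chain rule for one of $M$ coalitions. See Appendix A.

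### 3.2 Real Summation

Lower bounds for KL-private interactive local protocols, such as those of Duchi and Rogers (2019), now apply to counting protocols. For summation we obtain the following (see Appendix B).

**Corollary 1.** *Let a counting protocol estimate $\sum_u x_u$, for $x\in\{0,1\}^n$, with worst-case mean squared error $\mathcal E^2$. If it is $(c,\rho)$-network zCDP, then*

$$
\mathcal E^2\ge\frac1{100}\min\Big\{n^2,\frac{n}{e^{M\rho}-1}\Big\}.
$$

*If it is $(c,\varepsilon,\delta)$-network DP and $\beta=40M(\varepsilon^2/8+\delta)\le1/2$, then $\mathcal E^2\ge\frac1{200}\min\{n^2,n/\beta\}$.*

For bounded $\Delta$ and $\rho\le1$, the first bound is the local rate $\min\{n^2,n/\rho\}$. Taking $\rho=1/M$ also shows that a counting token needs $\Delta=\Omega(\sqrt n)$ to match the curator's error $O(1/\rho)$ at all privacy levels.

### 3.3 Discussion

A public schedule reveals the counter. Changing the ring from one round to the next therefore does not help, as long as each user has a bounded number of partners overall.

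The proof also suggests a way out. Suppose that $v$ sends the token to $u$, and that $v'$ later receives it from $u$. Without a counter, they cannot exclude that the token left $u$ through a third neighbor, was updated far away, and came back. We now arrange for this to be by far the most likely explanation of any update that they see.

## 4 WALK WITHOUT A COUNTER

### 4.1 Secret Sampling from a Balanced Walk

Write $a\prec C$ for the event that a walk visits $a$ before any vertex of $C$. The starting vertex counts as visited.

**Definition 3.** Let $W$ be an irreducible transition matrix supported on the edges of $G$, and let $p$ be a starting distribution. The walk $(W,p)$ is *$(c,\alpha)$-balanced* if

$$
\Pr_p(a\prec C)\ge\alpha
$$

for every set $C$ of at most $c$ vertices and every $a\notin C$ with $W(a,C)>0$.

Fix such a walk on a $(c+1)$-connected graph. By Menger's theorem, we can also fix $c+1$ internally disjoint paths between any two users. We derive two auxiliary walks from $W$.

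The *homeward walk* follows $W$, except that at each visit to $o$ it moves with probability $\eta$ to a terminal state $\dagger$. This state is held by $o$, so the move needs no message. We take $\eta=\alpha/(2\gamma)$, where

$$
\gamma=\max_{v\ne o}\mathbb E_o[\text{number of visits of } W \text{ to } o \text{ before reaching } v].
$$

Let $\widetilde W$ be the transition matrix of the homeward walk. Define

$$
\bar p=\tfrac12p+\tfrac12\delta_\dagger,\qquad \mu=\tfrac12\,\mathrm{Unif}(V)+\tfrac12\bar p,
$$

and let $\nu(w)$ be the expected number of visits to $w$ of the homeward walk started from $\mu$.

The *outward walk* is its time reversal. It starts at $\dagger$. At $w$, it halts with probability $\mu(w)/\nu(w)$ and moves to $w'$ with probability $\nu(w')\widetilde W(w',w)/\nu(w)$.

Finally, let $\mathcal U(\tau;D_u)$ be any randomized rule for updating the token's value $\tau$, and let $\mathcal U(\tau;\bot)$ be a *blank update* that uses no data.

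> **Algorithm 1: Token without a counter.** For rounds $j=1,\dots,N$:
>
> 1. The token follows the outward walk until it halts, at some $w$.
> 2. With probability $\mathbf 1[w\ne\dagger]/(2n\mu(w))$, its holder sets $\tau\leftarrow\mathcal U(\tau;D_w)$ and $w'=w$.
> 3. Otherwise, its holder sets $\tau\leftarrow\mathcal U(\tau;\bot)$ and draws $w'\sim\bar p$. If $w'$ is held by another user, the token is relayed there along one of the $c+1$ fixed paths, chosen uniformly.
> 4. The token follows the homeward walk from $w'$ to $\dagger$.
>
> At the end, $o$ sends $\tau$ in a final message to a fixed neighbor.

A message contains $\tau$, the round $j$, the phase (outward, relay or homeward), and the remaining path during a relay. The token thus counts updates but not steps. We call the user whose data is used in a round its *actor*, and say that the actor is $\bot$ in a blank round.

**Theorem 2.** *Let $G$ be $(c+1)$-connected, with a $(c,\alpha)$-balanced walk. Put $K=16(c+1)/\alpha^2$ and $q=\min\{1,K/n\}$. Algorithm 1 has the following properties.*

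1. *The actors are independent. Each is $\bot$ with probability $1/2$ and any given user with probability $1/(2n)$.*
2. *Let $|C|\le c$ and $u\notin C$. The view of $C$, together with all successive values of $\tau$, can be simulated exactly from the other users' data and at most $N$ adaptive queries to*
$$
\mathcal M(\tau)=(1-q)\,\mathcal U(\tau;\bot)+q\,\mathcal U(\tau;D_u).
$$
3. *A round uses $O(t_{\rm hit}/\alpha)$ messages in expectation, where $t_{\rm hit}$ is the largest expected hitting time of $W$.*

*Sketch of proof.* The view depends on the location of an update only through the edge by which the token last left $C$ and the edge by which it next returned. Balance ensures that blank rounds produce every such pair of edges with constant probability. See Appendix C.

### 4.2 Real Summation and Optimization with SGD

The mixture $\mathcal M$ is what a trusted curator would release after secretly selecting $u$ with probability $q$. We instantiate it with a Gaussian variant of the randomizer of Duchi et al. (2013). For $g\in\mathbb R^d$ with $\|g\|\le1$, let $\mathrm{Perturb}(g)=\sqrt{2\pi}\,Z$, where $Z$ has density

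$$
1+\tfrac12\|g\|\,\mathrm{sign}\langle g,z\rangle
$$

with respect to $\mathcal N(0,I_d)$. Blank updates use $g=0$.

**Corollary 2.** *In the setting of Theorem 2, suppose that $N=\lfloor\rho n^2/(2K^2)\rfloor\ge1$. Then Algorithm 1 achieves each of the following under $(c,\rho)$-network zCDP.*

1. *For $x\in[0,1]^n$, it gives an unbiased estimate of $\sum_ux_u$ with variance at most $32\pi K^2/\rho$.*
2. *Let the losses $f(\cdot;D_u)$ be convex, with subgradients of norm at most $L$, on a closed convex subset of $\mathbb R^d$ of diameter $B$. It minimizes their average with expected excess loss at most $11KBL\sqrt d/(n\sqrt\rho)$.*

The proof is in Appendix D. If $N=0$, a constant output meets the same error bounds. For constant $K$, these are the rates of the Gaussian mechanism and of centralized private SGD (Bassily et al., 2014). Compared with the SGD result of Cyffers and Bellet on the complete graph, we need neither smoothness nor hidden senders, and we lose no logarithmic factor in $n$.

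### 4.3 Balanced Walks on Sparse Graphs

It remains to find walks for which $\alpha$ does not depend on $n$.

**Theorem 3.**

- **(a)** *Every 2-connected graph has a $(1,\frac1{2\Delta})$-balanced walk.*
- **(b)** *Every 3-connected cubic graph has a $(2,\frac1{320})$-balanced walk.*
- **(c)** *For $n>12c$, the ring in which each user is joined to her $6c$ successors is $(c+1)$-connected and has a $(c,\frac1{12c})$-balanced walk with $t_{\rm hit}=O(n)$.*
- **(d)** *Let $G$ be $(c+1)$-connected, and suppose that at least $\phi|S|$ edges leave each set $S$ with $|S|\le n/2$. Then simple random walk is $(c,\alpha)$-balanced for some $\alpha=\alpha(c,\Delta,\phi)>0$, with $t_{\rm hit}=O_{\Delta,\phi}(n)$.*

*Sketch of proof of (b).* We weight the edges so that each lies in a weighted random spanning tree with the same probability, about $2/3$. For the resulting walk, the order in which three vertices are first visited has an explicit law in terms of effective resistances. Balance can then fail only if a neighbor $a$ of a colluder $v$ nearly separates $v$ from the other colluder, in the electrical sense. Because $1/2<2/3<1$, there is a detour from $v$ to $a$ through a vertex of intermediate voltage. We show that the walk reaches $a$ through this vertex with constant probability. All four parts are proved in Appendix E.

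Together, Corollaries 1 and 2 and Theorem 3 answer our question. On the graphs in (b), (c) and (d), for fixed $c\ge2$, $\Delta$ and $\phi$ and for $1/n\le\rho\le1$, summation has mean squared error $\Omega(n/\rho)$ with a counter and $O(1/\rho)$ without one. For a cubic graph, (a) and (b) cover every $c\ge1$ for which the graph is $(c+1)$-connected.

### 4.4 Discussion

If every step takes the same time, a clock acts as a counter. This can be repaired by letting whoever performs an update, real or blank, first wait for a time uniform on $[0,\Lambda]$. The timed view is then within total variation distance $O(Nt_{\rm hit}/(\alpha\Lambda))$ of one that satisfies Theorem 2 (see Appendix C).

The price of losing count is communication. In cases (c) and (d), Corollary 2 uses $O(\rho n^3)$ messages. In cases (a) and (b), we have no polynomial bound on $t_{\rm hit}$, so these results are information-theoretic. Our constants are also large.

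Theorem 1 relies on users being stateless. Users who can store secrets may instead run secure aggregation on any $(c+1)$-connected graph.

## 5 PERSPECTIVES

We do not know whether every $(c+1)$-connected graph has a walk whose balance depends only on $c$ and $\Delta$. A positive answer would extend our upper bounds to all such graphs. It would also be useful to determine how many messages a token needs to match the curator, and whether polynomially many suffice on all 3-connected cubic graphs. Finally, Theorem 1 needs two colluders, and the cost of the counter against a single curious user remains open.

## APPENDIX

## A Proof of Theorem 1 (Reduction to Local Privacy)

We first need a substitute for the chain rule for the Hellinger distance. Estimates of this kind go back to Kabanov et al. (1986).

**Lemma 1.** *Let $P,P'$ be two laws of a sequence $(S_t)_{t\ge1}$, with expectations $\mathbb E,\mathbb E'$. Let $e_t$ be the squared Hellinger distance between the two conditional laws of $S_t$ given the past, and put $e=\sum_te_t$. Then*

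$$
\tfrac1{10}\,\mathbb E\min(e,1)\le H^2(P,P')\le\mathbb E\min(e,1)+\mathbb E'\min(e,1).
$$

*Proof.* Let $P_t,P_t'$ be the laws of the first $t$ coordinates, and let $m_t$ be the measure $\sqrt{dP_t\,dP_t'}$. Its total mass decreases from $1$ to $1-H^2$. For an event $B$ determined by the first $t-1$ coordinates,

$$
m_{t-1}(B)-m_t(B)=\int_Be_t\,dm_{t-1}.\tag{1}
$$

Hence $H^2=\sum_t\int e_t\,dm_{t-1}$.

For the upper bound, let $T$ be the first time at which $e_1+\dots+e_T>1$. The event $\{T=s\}$ is determined by the first $s-1$ coordinates. Since $m_t\le(P_t+P_t')/2$, the terms with $t<T$ contribute at most $\frac12(\mathbb E+\mathbb E')\min(e,1)$. By telescoping (1), the other terms contribute at most

$$
\sum_sm_{s-1}(T=s)\le\tfrac12(P+P')(e>1)\le\tfrac12(\mathbb E+\mathbb E')\min(e,1).
$$

For the lower bound, put $Z_t=\sqrt{dP'_t/dP_t}$, so that $H^2=\mathbb E\sum_tZ_{t-1}e_t$. Let $B$ be the event that $Z_t<1/2$ for some $t$. Splitting $B$ according to the first such $t$ gives $P'(B)\le P(B)/4$. Thus

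$$
H^2\ge\tfrac12\big(\sqrt{P(B)}-\sqrt{P'(B)}\big)^2\ge P(B)/8.
$$

Outside $B$ we have $e\le2\sum_tZ_{t-1}e_t$. Therefore $\mathbb E\min(e,1)\le8H^2+2H^2$. ∎

*Proof of Theorem 1.* Split the neighbors of $u$ into at most $\sqrt M$ groups of size at most $\lfloor c/2\rfloor$. The unions of one or two groups form at most $M$ coalitions $C_i$. Any two neighbors, equal or not, lie in a common $C_i$.

Let $S_t$ be the $t$-th message, with $S_t=*$ after termination. Let $S^i_t=S_t$ if this message has an endpoint in $C_i$, and $S_t^i=*$ otherwise. Because the protocol is counting, the view of $C_i$ and the sequence $(S_t^i)_t$ determine each other.

Both divergences are integrals of a nonnegative function of the two densities, namely

$$
\Phi(k,k')=k\ln(k/k')-k+k'\qquad\text{or}\qquad\Phi(k,k')=\tfrac12(\sqrt k-\sqrt{k'})^2.
$$

Fix either one. Let $e_t$ be the divergence between the two conditional laws of $S_t$ given $S_{<t}$, and define $e_t^i$ in the same way for $S^i$. We claim that

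$$
e_t\le\sum_ie_t^i.\tag{2}
$$

We have $e_t=0$ unless $u$ is about to send the $t$-th message. Suppose that $u$ received $S_{t-1}$ from $v$. Then $e_t=\sum_{v'}e_t(v')$, where $e_t(v')\ge0$ is the integral of $\Phi$ over messages addressed to $v'$.

If $v\in C_i$, then $S^i_{t-1}=S_{t-1}$. Since $u$ is stateless, the law of $S^i_t$ given $S^i_{<t}$ is $\mathcal K_u(\cdot\mid S_{t-1},D_u)$ with all messages addressed outside $C_i$ merged into $*$. The same holds under $D'$. Hence

$$
e^i_t\ge\sum_{v'\in C_i}e_t(v').
$$

Each $v'$ shares a coalition with $v$, so (2) follows. If $t=1$ and $u=o$, the last display holds for every $i$, with the same conclusion.

For the KL divergence, sum (2) over $t$, take expectations under $P$, and apply the chain rule on both sides. For the Hellinger distance, (2) gives $\min(e,1)\le\sum_i\min(e^i,1)$. Lemma 1, which is symmetric in the two laws, then yields

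$$
H^2(P,P')\le\sum_i(\mathbb E+\mathbb E')\min(e^i,1)\le20\sum_iH^2(P_{C_i},P'_{C_i}).\qquad∎
$$

## B Proof of Corollary 1 (Real Summation with a Counter)

We use the independence of the inputs given the transcript, as in Chan et al. (2012). Suppose that $1-H^2(P,P')\ge A$ for all neighboring inputs, where $0<A<1$. We show that

$$
\mathcal E^2\ge\tfrac1{100}\min\{n^2,\;nA^2/(1-A^2)\}.\tag{3}
$$

Draw the $x_u$ independently from $\mathrm{Bernoulli}(b)$. Let $S=\sum_ux_u$ and $\sigma^2=nb(1-b)$. Let $\Pi$ be the transcript and $F$ the output. The likelihood of $\Pi$ is a product of one factor per user, so the $x_u$ remain independent given $\Pi$. In particular, $\mathrm{Var}(x_u\mid\Pi)=\mathrm{Var}(x_u\mid\Pi,x_{-u})$.

Fix $x_{-u}$ and let $f_0,f_1$ be the two densities of $\Pi$. By Cauchy–Schwarz, the expectation of this conditional variance is

$$
b(1-b)\int\frac{f_0f_1}{(1-b)f_0+bf_1}\ge b(1-b)A^2.
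$$

Summing over $u$ gives

$$
\mathbb E\,\mathrm{Var}(S\mid\Pi)\ge A^2\sigma^2,\qquad \mathrm{Var}(\mathbb E[S\mid\Pi])\le(1-A^2)\sigma^2.
$$

With $b=1/2$, the first inequality gives $\mathcal E^2\ge nA^2/4$. This proves (3) when $1-A^2\ge1/16$. The bound is also clear when $\mathcal E>n/8$.

In the remaining case, $\mathbb E_{3/4}F-\mathbb E_{1/4}F\ge n/2-2\mathcal E\ge n/4$. Since $\frac{d}{db}\mathbb E_bF=\mathrm{Cov}(F,S)/(b(1-b))$, some $b\in[1/4,3/4]$ satisfies

$$
\sigma^2/2\le\mathrm{Cov}(F,S)=\mathrm{Cov}(F,\mathbb E[S\mid\Pi])\le(\mathcal E+\sigma)\,\sigma\sqrt{1-A^2}.
$$

As $\sqrt{1-A^2}\le1/4$, we get $\mathcal E\ge\sigma/(4\sqrt{1-A^2})$. With $\sigma^2\ge3n/16$, this proves (3).

Under zCDP, Jensen's inequality gives $1-H^2\ge e^{-\mathrm{KL}/2}$, so Theorem 1 lets us take $A^2=e^{-M\rho}$.

For approximate DP, every $(\varepsilon,\delta)$-indistinguishable pair is a post-processing of the mechanism that reveals a bit with probability $\delta$ and otherwise applies $\varepsilon$-randomized response (Kairouz et al., 2015). Each view therefore has

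$$
H^2\le1-\frac{1-\delta}{\cosh(\varepsilon/2)}\le\frac{\varepsilon^2}8+\delta.
$$

Theorem 1 gives $H^2(P,P')\le\beta/2$, so we may take $A^2=1-\beta\ge1/2$. ∎

## C Proof of Theorem 2 (Secret Sampling)

Blank rounds play a role similar to that of the privacy blanket of Balle et al. (2019) and the dummy updates of Balle et al. (2020).

**Law of a round.** We have $\nu(\dagger)=1$ and $\nu(w)=\mu(w)+\sum_{w'}\nu(w')\widetilde W(w',w)$, so the outward walk is well defined. By telescoping, it follows the path $\dagger=w_k,\dots,w_0$ and halts there with probability

$$
\mu(w_0)\prod_{i<k}\widetilde W(w_i,w_{i+1}).
$$

Thus $w\sim\mu$, and given $w$, the reversed outward path is a homeward path from $w$. A real update occurs at each user with probability $1/(2n)$, and a blank update occurs at $w$ with probability $\bar p(w)/2$. The route and the actor are independent of the data and of earlier rounds. This proves the first claim.

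**One leg of the route.** Fix a nonempty coalition $C$ and a user $u\notin C$. We regard $\dagger$ as belonging to $C$ exactly when $o$ does. The *trace* of a homeward path is the list of its directed edges of $G$ with an endpoint in $C$. For $w\notin C$, let $Q_w$ be the law of the trace from $w$, and put $\bar Q=\sum_{w\notin C}\bar p(w)Q_w$. We claim that every trace $y$ satisfies

$$
Q_u(y)\le\frac4\alpha\,\bar Q(y).\tag{4}
$$

Suppose first that $y$ is empty. If $o\in C$, then $Q_u(y)=0$. Otherwise, $\bar Q(y)\ge\bar p(\dagger)=1/2$. In both cases (4) holds.

Now let $y$ be nonempty, with $Q_u(y)>0$. It begins with an edge $(a,v)$ such that $a\notin C$, $v\in C$ and $W(a,v)>0$. Let $h(w)$ be the probability that the homeward walk from $w$ reaches $a$ before entering $C$ or stopping. By the strong Markov property,

$$
Q_w(y)=h(w)\,Q_a(y).\tag{5}
$$

From any vertex, the walk stops before entering $C$ with probability at most $\eta\gamma=\alpha/2$. Balance therefore gives $\sum_{w\notin C}p(w)h(w)\ge\alpha/2$. Hence $\bar Q(y)\ge\frac\alpha4Q_a(y)\ge\frac\alpha4Q_u(y)$, which proves (4).

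**Both legs.** Let $Y$ be the list of messages that $C$ sees in a round, with the values of $\tau$ erased. If the actor is $u$, then $Y$ amounts to a pair $(y,y')$, consisting of the traces of the reversed outward path and of the homeward path. We have

$$
\Pr(\text{actor }u,\;Y=(y,y'))=\frac1{2n}Q_u(y)Q_u(y').
$$

A blank round produces the same observation if $w,w'\notin C$, the relay avoids $C$, and the two traces are $y$ and $y'$. For such $w,w'$, at least one of the $c+1$ paths avoids $C$. Hence

$$
\Pr(\text{actor }\bot,\;Y=(y,y'))\ge\frac1{2(c+1)}\bar Q(y)\bar Q(y').
$$

By (4), the conditional law $r$ of the actor given $Y$ always satisfies $r(u)\le(K/n)\,r(\bot)$.

**Simulation.** In each round, draw $Y$ and then draw an actor from $r$. Neither step uses any data. If the actor is a user other than $u$, perform that user's update.

Otherwise, let $q'=r(u)/(r(u)+r(\bot))$, which is at most $q$. Query $\mathcal M(\tau)$ with probability $q'/q$, and perform a blank update with the remaining probability. The result has law $q'\,\mathcal U(\tau;D_u)+(1-q')\,\mathcal U(\tau;\bot)$, which is the correct conditional law.

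Inserting the old value of $\tau$ into the outward messages, and the new value into the others, recovers the view. This proves the second claim.

**Number of messages.** Let $\pi$ be the stationary law of $W$. The expected number of visits to $o$ before reaching $v$, starting from $o$, equals $\pi(o)$ times the commute time between $o$ and $v$ (Aldous and Fill, 2002, Chapter 2). Thus $\gamma\le2\pi(o)t_{\rm hit}$. The expected length of either leg is at most

$$
t_{\rm hit}+\frac1{\eta\pi(o)}\le\Big(1+\frac4\alpha\Big)t_{\rm hit}.
$$

A relay has length at most $n-1$. This is at most $2t_{\rm hit}$, because a walk first visits the other $n-1$ vertices at distinct times. ∎

**Clocks.** We now justify the claim in Section 4.4. Consider a round in which the update is made outside $C$ and $C$ sees no relay message. Let $k$ be the number of steps between the last outward message and the first homeward message that $C$ sees. If either message does not exist, use the corresponding end of the round.

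Define an idealized timing in which these $k$ steps take no time. Shifting the uniform law on $[0,\Lambda]$ by $k$ changes it by at most $k/\Lambda$ in total variation. Summing over rounds, the real and idealized timed views are within distance $O(Nt_{\rm hit}/(\alpha\Lambda))$.

For the idealized view, include in each nonempty trace the times of its edges and of the end of the walk, measured from its first edge. Identity (5) still holds, and the waiting time is independent of the actor. The rest of the proof is unchanged.

## D Proof of Corollary 2 (Summation and SGD without a Counter)

A standard Gaussian has mean absolute value $\sqrt{2/\pi}$, so $\mathbb E\,\mathrm{Perturb}(g)=g$. By symmetry, $\mathbb E\|\mathrm{Perturb}(g)\|^2=2\pi d$.

In both applications, a query to $\mathcal M$ is a post-processing of a vector whose density with respect to $\mathcal N(0,I_d)$ lies in $[1-q/2,1+q/2]$. It is therefore $2q$-DP, and hence $2q^2$-zCDP. By Theorem 2 and composition, the protocol is network zCDP with parameter $2Nq^2\le\rho$. Since $N\ge1$, we also have $N\ge\rho n^2/(4K^2)$.

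For summation, start from $\tau=0$, let the actor add $\mathrm{Perturb}(x_u)$, and output $2n\tau/N$. The increments are independent, with mean $\sum_ux_u/(2n)$ and second moment $2\pi$. The output is thus unbiased, with variance at most $8\pi n^2/N\le32\pi K^2/\rho$.

For SGD, the token holds the iterate $\theta$ and the sum of past iterates. The actor takes a projected step using the vector $2L\,\mathrm{Perturb}(\nabla f(\theta;D_u)/L)$. Averaged over the choice of actor, this is a subgradient of the average loss. Its second moment is $J^2=8\pi L^2d$. With step size $B/(J\sqrt N)$, the standard bound for projected stochastic subgradient descent gives the averaged iterate an expected excess loss of at most

$$
\frac{BJ}{\sqrt N}\le\frac{\sqrt{32\pi}\,KBL\sqrt d}{n\sqrt\rho}.\qquad∎
$$

## E Proof of Theorem 3 (Balanced Walks)

### E.1 Two-connected graphs

Fix an edge $st$. The vertices can be ordered with $s$ first and $t$ last so that every other vertex has both an earlier and a later neighbor (Lempel et al., 1967). Let $d^-(v)$ be the number of earlier neighbors of $v$.

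Draw a path from $t$ to $s$ by repeatedly moving to a uniformly chosen earlier neighbor. Let $f(v)>0$ be the probability that it contains $v$. Define

$$
W(a,v)=\frac{f(v)}{f(a)\,d^-(v)}\quad\text{if $a$ is an earlier neighbor of $v$},\qquad W(t,s)=1.
$$

This is an irreducible transition matrix. By telescoping, its successive passages from $s$ to $t$ are independent copies of the reversed random path.

Let $v\neq s$ and start from $s$. In the first passage that contains $v$, the predecessor of $v$ is uniform among its earlier neighbors. Hence $\Pr_s(a\prec v)\ge1/\Delta$ whenever $W(a,v)>0$. For $v=s$, the only relevant vertex is $a=t$, and $\Pr_t(t\prec s)=1$. Taking $p$ uniform on $\{s,t\}$ proves (a). ∎

### E.2 Three-connected cubic graphs

We take $p$ uniform. If $n<10$, any irreducible walk works, since it starts at $a$ with probability $1/n$. Assume from now on that $n\ge10$.

We use standard facts about the reversible walk with conductances $\omega_e$ (Lyons and Peres, 2016, Chapter 2). Let $R$ denote effective resistance and $\mathcal L$ the weighted Laplacian. Let $\Gamma_Z(y,z)$ be the voltage at $y$ when $Z$ is grounded and a unit current enters at $z$. This function is symmetric, is the inverse of $\mathcal L$ restricted to $V\setminus Z$, and satisfies

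$$
\Pr_y(z\prec Z)=\frac{\Gamma_Z(y,z)}{\Gamma_Z(z,z)},\qquad \Gamma_w(y,z)=\frac{R(w,y)+R(w,z)-R(y,z)}2.\tag{6}
$$

Moreover, $\Gamma_Z(z,z)\le R(z,w)$ for $w\in Z$. The walk from $y\notin Z$ first enters $Z$ through the edge $zw$ with probability $\Gamma_Z(y,z)\,\omega_{zw}$.

**Step 1: the conductances.** Put

$$
\xi=\frac{2(n-1)}{3n}\in\Big[\frac35,\frac23\Big).
$$

By Edmonds' theorem, the spanning tree polytope consists of the nonnegative edge vectors of total weight $n-1$ that put weight at most $|S|-1$ inside each nonempty vertex set $S$. The constant vector $\xi$ has total weight $n-1$. If $2\le|S|<n$, at least three edges leave $S$, so $S$ spans at most $\frac32(|S|-1)$ edges. Their weight is strictly less than $|S|-1$. The constant vector therefore lies in the relative interior of the polytope.

Every point of the relative interior equals $(\omega_{yz}R(y,z))_{yz\in E}$ for some positive conductances (Devriendt, 2024, Theorem 2.10). These are the maximum-entropy weights used by Asadpour et al. (2010). We thus fix conductances with

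$$
\omega_{yz}R(y,z)=\xi\quad\text{for every edge }yz,
$$

and let $W$ be the associated walk.

**Step 2: the order of first visits.** Let $w\ne v$, and send a unit current from $v$ to $w$. Summing the currents that arrive at $w$ and using (6),

$$
1=\sum_{y\sim w}\omega_{wy}\Gamma_w(y,v)=\tfrac32\xi+\tfrac12\big(\mathcal LR(\cdot,v)\big)(w).
$$

So $\mathcal LR(\cdot,v)=2/n$ away from $v$. In the language of Devriendt and Lambiotte (2022), the network has constant resistance curvature $1/n$.

Let $C=\{v,v'\}$. By (6), the function $w\mapsto\frac12\Gamma_w(v,v')$ vanishes on $C$ and has Laplacian $1/n$ elsewhere. For $w\notin C$, it therefore equals

$$
\frac1n\sum_y\Gamma_C(y,w)=\Pr_p(w\prec C)\,\Gamma_C(w,w).
$$

We conclude that

$$
\Pr_p(w\prec C)\ge\frac{\Gamma_w(v,v')}{2\min\{R(w,v),R(w,v')\}}.\tag{7}
$$

Now let $a\notin C$ be joined to $v$ by an edge $e$. It suffices to treat $|C|=2$, since enlarging $C$ only decreases $\Pr_p(a\prec C)$. Rescale the conductances so that $R(a,v)=1$ and $\omega_e=\xi$. Put

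$$
\ell=R(a,v'),\qquad\kappa=\Gamma_a(v,v').
$$

If $\kappa\ge\min\{1,\ell\}/100$, then (7) gives $\Pr_p(a\prec C)\ge1/200$ and we are done. We may thus assume that

$$
\kappa<\min\{1,\ell\}/100.\tag{8}
$$

**Step 3: a vertex of intermediate voltage.** Let $\psi(y)=\Pr_y(a\prec v)=1-\Gamma_a(y,v)$. This is the voltage of the unit current from $a$ to $v$.

Let $f\ne e$ be another edge. By reciprocity, the change in $\psi$ across $f$ equals the voltage across $e$ when a unit current is sent between the ends of $f$. In that flow, $f$ itself carries $\xi$. The remainder is an acyclic flow of value $1-\xi$, so $e$ carries at most $1-\xi$. Hence $\psi$ changes across $f$ by at most $(1-\xi)/\xi\le2/3$.

Run the walk $(X_t)$ from $v$ until it hits $a$. It uses $e$ with probability $\Gamma_a(v,v)\,\omega_e=\xi<2/3$. The process $\Gamma_a(X_t,v')$ is a nonnegative supermartingale started at $\kappa$, so it exceeds $4\kappa$ with probability at most $1/4$. Since $2/3+1/4<1$, some path from $v$ to $a$ avoids $e$ and has $\Gamma_a(\cdot,v')\le4\kappa$ throughout.

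Along this path, $\psi$ goes from $0$ to $1$ in steps of at most $2/3$. The path therefore contains a vertex $y$ with

$$
\tfrac16\le\psi(y)\le\tfrac56,\qquad\Gamma_a(y,v')\le4\kappa.\tag{9}
$$

Clearly $y\notin\{a,v\}$. Also $y\ne v'$, because $\Gamma_a(v',v')=\ell>4\kappa$.

**Step 4: reaching $a$ through $y$.** Write $\psi=\psi(y)$. By (6), (8) and (9),

$$
\Pr_y(a\prec C)\ge\psi-\Pr_y(v'\prec a)\ge\frac16-\frac{4\kappa}\ell\ge\frac18.\tag{10}
$$

It remains to bound $\Pr_p(y\prec C)$. Put $\lambda=\Gamma_y(a,v)$. By (6),

$$
R(y,a)=\lambda+1-\psi,\qquad R(y,v)=\lambda+\psi.
$$

The strong Markov property gives

$$
\Gamma_{\{v,y\}}(a,a)=\Gamma_y(a,a)-\Pr_a(v\prec y)\,\Gamma_y(v,a)\ge R(y,a)-\lambda=1-\psi.
$$

One way for the walk from $a$ to reach $v$ before $y$ is to enter $\{v,y\}$ through $e$. Hence

$$
\frac{\lambda}{R(y,v)}=\Pr_a(v\prec y)\ge\xi(1-\psi)\ge\frac1{10}.
$$

Since $R(y,v)\ge\psi$, we also get $\lambda\ge\xi\psi(1-\psi)\ge1/12$. Expanding each term with (6), and then using (8) and (9),

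$$
\Gamma_y(v,v')=\lambda-\Gamma_a(y,v')+\kappa\ge\lambda-3\kappa\ge\lambda/2.
$$

Now (7) yields

$$
\Pr_p(y\prec C)\ge\frac{\lambda}{4R(y,v)}\ge\frac1{40}.
$$

With (10) and the strong Markov property, this gives $\Pr_p(a\prec C)\ge1/320$, which proves (b). ∎

### E.3 Thickened rings

Let $m=6c$. After removing at most $c$ vertices, each remaining vertex is still adjacent to the next one around the ring, so the graph is $(c+1)$-connected. Let the walk advance by a step uniform on $\{1,\dots,m\}$, and take $p$ uniform, which is stationary. Reversing time from the first visit to $a$ gives

$$
\Pr_p(a\prec C)=\frac1n\sum_{k\ge0}\Pr\big(\text{the backward walk from $a$ avoids $C\cup\{a\}$ at steps }1,\dots,k\big).
$$

There are at least $n/m$ values of $k$ with $km<n$. For these, the backward walk does not complete a lap.

On the integers, the walk lands at distance $j$ with probability $\frac1m(1+\frac1m)^{j-1}\le\frac3m$ if $1\le j\le m$. For $j>m$, this probability is the average of the previous $m$ values, so the same bound holds. Each of the above terms is therefore at least $1-3c/m=1/2$, and $\Pr_p(a\prec C)\ge1/(2m)$.

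Finally, a lap takes $O(n/m)$ steps in expectation. In each lap, the walk lands in the $m$ positions preceding any given vertex, and then steps onto that vertex with probability $1/m$. Hence $t_{\rm hit}=O(n)$, which proves (c). ∎

### E.4 Expanders

The graph $G-C$ is connected. If $b$ of its edges leave a nonempty set $S$ containing at most half of its vertices, then $b\ge1$ and $b\ge\phi|S|-c\Delta$. Thus $b\ge\phi'|S|$, where $\phi'=\phi/(c\Delta+1)$. By Cheeger's inequality, the Laplacian of $G-C$ has spectral gap at least $\phi'^2/(2\Delta)$. All its effective resistances are therefore at most $R_0=4\Delta/\phi'^2$.

For simple random walk on $G$, the function $h(w)=\Pr_w(a\prec C)$ vanishes on $C$ and is positive and superharmonic outside $C$. For $w\notin C$, it follows that

$$
\sum_{y\sim w,\;y\notin C}\Big(\frac{h(y)}{h(w)}-1\Big)\le\big|\{y\in C:y\sim w\}\big|.
$$

Sum over $w$ and use $z+1/z-2\ge(\ln z)^2$ to obtain

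$$
\sum_{wy\in E(G-C)}\big(\ln h(w)-\ln h(y)\big)^2\le c\Delta.
$$

Since $h(a)=1$, the Dirichlet principle gives $(\ln h(w))^2\le c\Delta R_0$ for every $w\notin C$. With $p$ uniform, we conclude that

$$
\Pr_p(a\prec C)\ge\frac{n-c}{n}\,e^{-\sqrt{c\Delta R_0}}\ge\frac{e^{-\sqrt{c\Delta R_0}}}{c+1}.
$$

Effective resistances in $G$ are also at most $R_0$, so the commute time identity gives $t_{\rm hit}\le\Delta nR_0$. This proves (d). ∎
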